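# The exact minimax rate for estimating the unseen from multiple populations

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can we predict the number of new elements that further sampling will reveal, when the samples come from several populations? Suppose that population $j$ has supplied $n_j$ samples and will supply $t_jn_j$ more. In the standard Poisson sampling model, we determine the minimax mean squared error up to absolute constants, for every number of populations and all $n_j\ge1$ and $t_j\ge0$. The answer is given by one scalar equation to which the populations contribute additively, and an explicit linear estimator attains it. This improves the guarantee of Raghunathan, Valiant and Zou by a power of the sample size. The result is also new for a single population. For fixed $t>1$, the minimax relative mean squared error has exact order $n^{-2/(t+1)}(\log n)^{-(3t+1)/(t+1)}$, which improves both the best known upper bound and the best known lower bound.

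## 1. Introduction

Before paying for more data, an investigator would like to know how much of it will be new. A geneticist who has sequenced one cohort, for example, wants to predict how many unrecorded variants will appear in a second cohort $t$ times as large. When $t\le1$, the Good–Toulmin estimator answers this question at the parametric rate. When $t>1$, its variance can be exponentially large, and a useful estimator has to accept some bias.

Cohorts usually contain several ancestries, which share some variants and are sampled at different rates. Raghunathan, Valiant and Zou (2017) formalized this problem with $m$ populations, sample sizes $n_j$ and extrapolation factors $t_j$. Let $S=\sum_jn_jt_j$ be the size of the future sample, and call the mean squared error divided by $S^2$ the *relative* error. For $t_1=\max_jt_j\ge1$, their main guarantee (Proposition 4.4) bounds the relative error of a weighted linear estimator by

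$$
\frac{n_1t_1+\sum_jn_j}{n_1t_1}\;n_1^{-1/t_1}. \tag{1}
$$

This bound identifies the logarithmic range of extrapolation. It leaves open the optimal accuracy within that range, and how the difficulties of the different populations combine.

**Our contributions.** We answer both questions up to absolute constants. We define an explicit *load* $c(\rho,t)$, which measures how hard it is to extrapolate one sample by a factor $t$ when the error allowed is $\rho$. The minimax mean squared error has order $S+\rho_*^2$, where

$$\sum_{j:\,t_j>1}n_j\,c(\rho_*,t_j)=1 .$$

No relation among $m$, the $n_j$ and the $t_j$ is assumed. In particular, (1) can be replaced by $O(S^{-2/(t_1+1)})$. For one population, the result closes the logarithmic gap in Fisher's species problem. It also covers the transition near $t=1$ and the limit of prediction near $t=\log n$.

## 2. Related works

The single-population problem goes back to Fisher, Corbet and Williams (1943), Good and Toulmin (1956), and Efron and Thisted (1976). Orlitsky, Suresh and Wu (2016) obtained relative error $O(n^{-\log_3(1+2/t)})$ by smoothing the Good–Toulmin estimator. They and Valiant and Valiant (2016) showed that prediction is possible for $t$ up to order $\log n$.

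Polyanskiy and Wu (2019) found the optimal power of $n$ for fixed $t>1$. The minimax relative error is $n^{-2/(t+1)}$ times a factor between $(\log n)^{-4}$ and $(\log n)^4$. The preprint of their Theorem 11 prints $(\log n)^{-2}$ in the lower bound. Eriksson (2026) regards this as a misprint, and we quote his corrected exponent. Our upper bound confirms that the printed exponent cannot hold.

The best previous upper bound that we know of is due to Eriksson (2026, Theorem 23 and Corollary 24). His linear estimator minimizes a convex functional and achieves

$$O_t\big(n^{-2/(t+1)}(\log n)^{-2+1/(t+1)}\big).$$

We show that the true exponent of the logarithm is $-3+2/(t+1)$. Han, Martínez León and Qian (2026) attain the optimal power of $n$ by nonparametric maximum likelihood. For several populations, Shen et al. (2024) give a Bayesian method, but we know of no distribution-free improvement of (1).

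Several of our tools are borrowed. The view of extrapolation as analytic continuation, and the use of exponentials of Möbius maps as hard instances, come from Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). Eriksson also works with Laplace-type transforms of signed measures. Our contour integral is a version of Carleman's classical continuation formula. Lower bounds from two priors with similar fingerprints appear in Valiant and Valiant (2011) and Wu and Yang (2019). What we add is a reduction from many populations to one that loses only constants, a use of oscillation along the contour, and hard instances that match the resulting bound.

## 3. Definitions and examples

Let $D_1,\dots,D_m$ be distributions on a countably infinite domain. Fix $n_j\ge1$ and $t_j\ge0$, and put $\lambda_{x,j}=n_jD_j(x)$. In population $j$, element $x$ is observed $N_{x,j}\sim\mathrm{Poi}(\lambda_{x,j})$ times in period one and $\mathrm{Poi}(t_j\lambda_{x,j})$ times in period two. All counts are independent. This is the model in which (1) is analyzed.

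Let $U$ be the number of elements observed in period two but not in period one. For a nonzero vector $\mathbf k=(k_1,\dots,k_m)$, the fingerprint entry $\phi_{\mathbf k}$ is the number of elements whose period-one count vector is $\mathbf k$. The minimax risk is

$$\mathcal R=\inf_{\hat U}\ \sup_{D_1,\dots,D_m}\mathbb E(\hat U-U)^2,$$

where $\hat U$ ranges over all functions of the period-one data. We write $A=\{j:t_j>1\}$ and $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

**Definition 3.1 (Load).** For $\rho\ge1$ and $t>1$, let

$$
\theta=\frac2{t+1},\qquad \delta=1-\theta,\qquad \ell=1+\frac{\log\rho}{t},\qquad 
\gamma=\delta^3\sqrt\ell+\delta+\frac1{\sqrt\ell},\qquad \beta=(\rho\gamma)^{-1/t}.
$$

The load is

$$c(\rho,t)=\frac{t\,\beta}{\rho\,\ell^{3/2}} .$$

**Definition 3.2 (Critical error).** If $A\neq\emptyset$, let $\rho_*\ge1$ be the solution of

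$$\sum_{j\in A}n_j\,c(\rho_*,t_j)=1. \tag{2}$$

If $A=\emptyset$, let $\rho_*=0$.

The solution exists and is unique, because $c(1,t)\ge1$ and $\rho\,c(\rho,t)$ is continuous and nonincreasing in $\rho$ (Lemma A.1).

**Example 3.3.** Suppose that every $t_j$ equals $t\ge t_0>1$, and let $n=\sum_jn_j$. In this example constants may depend on $t_0$. We have $\gamma\asymp\sqrt\ell$, so (2) gives $\rho_*^{1+1/t}\ell^{(3t+1)/(2t)}\asymp nt$. Taking logarithms shows that $\ell\asymp1+(\log n)/t$. Hence

$$
\frac{\rho_*^2}{S^2}\asymp n^{-\frac2{t+1}}\Big(1+\frac{\log n}t\Big)^{-\frac{3t+1}{t+1}}. \tag{3}
$$

Also $S\lesssim\rho_*^2$, since $n^\delta\gtrsim(1+\log n)^3$.

**Example 3.4.** Let $\rho_j$ be the critical error of population $j$ alone. Monotonicity of $\rho\,c(\rho,t)$ gives $\max_j\rho_j\le\rho_*\le\sum_j\rho_j$. For bounded $m$, the hardest population therefore determines the order of $\rho_*$. It need not be the population with the largest $t_j$.

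## 4. A linear estimator

**Splitting the target.** Consider an element with rates $\lambda_1,\dots,\lambda_m$, and put

$$E(\tau)=\exp\Big(-\sum_j\big(1+\min(t_j,\tau)\big)\lambda_j\Big).$$

The probability that this element is counted in $U$ is $E(0)-E(\infty)$. Since $-E'(\tau)=E(\tau)\sum_{j:t_j>\tau}\lambda_j$, this probability equals

$$
E(0)-E(1)+\sum_{j\in A}\lambda_j\int_1^{t_j}E(\tau)\,d\tau. \tag{4}
$$

The difference $E(0)-E(1)$ has a bounded unbiased estimator. For $\tau>1$, keep each observation from population $j$ with probability

$$q_j(\tau)=\frac{1+\min(t_j,\tau)}{1+\tau}.$$

The total retained count is Poisson with mean $\lambda=\sum_jq_j\lambda_j$, and $E(\tau)=e^{-(1+\tau)\lambda}$. Each value of $\tau$ thus poses a one-dimensional problem.

**One-dimensional weights.** Let $\rho\ge\rho_0$, where $\rho_0$ is the absolute constant of Lemma A.1. To the quantities of Definition 3.1 we add the smoothing parameter

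$$
L=\frac{t+1}{2t}\log(\rho\gamma),\qquad\text{so that}\qquad e^{-L\theta}=\beta,\quad e^{2L\delta}=\rho\gamma\beta,\quad e^{-2L}=\frac\beta{\rho\gamma}. \tag{5}
$$

With all parameters evaluated at $(\rho,\tau)$, define

$$
\kappa(w)=\Big(\frac{2\theta}{w+\theta}\Big)^3\frac{4\delta(1-w)}{(1+\delta-w)^2\,(w-\theta)},
\qquad
g_\tau(k)=\frac1{2\pi i}\int_{\operatorname{Re}w=1}e^{L(w-\theta)}\kappa(w)\Big(1-\frac2w\Big)^kdw .
$$

These weights are real by conjugate symmetry. Averaging over the independent thinnings gives

$$
G_\tau(\mathbf k)=\mathbb E\,g_\tau\Big(\sum_j\mathrm{Bin}(k_j,q_j)\Big)
=\frac1{2\pi i}\int_{\operatorname{Re}w=1}e^{L(w-\theta)}\kappa(w)\prod_j\Big(1-\frac{2q_j}w\Big)^{k_j}dw .
$$

**The estimator.** Let $\mathbf e_j$ be the $j$-th unit vector. We set $\hat U_\rho=\sum_{\mathbf k\ne0}h(\mathbf k)\phi_{\mathbf k}$, where

$$
h(\mathbf k)=-\prod_j\big(-\min(t_j,1)\big)^{k_j}+\sum_{j\in A:\,k_j\ge1}k_j\int_1^{t_j}G_\tau(\mathbf k-\mathbf e_j)\,d\tau. \tag{6}
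$$

When $A=\emptyset$, this is the unbiased estimator of Raghunathan, Valiant and Zou. Only the coefficients of observed count vectors have to be evaluated.

**Performance guarantee.**

**Theorem 4.1.** *For every $m\ge1$, all $n_j\ge1$ and all $t_j\ge0$,*

$$\mathcal R\asymp S+\rho_*^2 .$$

*The upper bound is attained by $\hat U_\rho$ with $\rho=\max(\rho_*,\rho_0)$.*

**Remark 4.2 (comparison with (1)).** Let $t_1=\max_jt_j\ge1$. Lemma A.1 gives $c(\rho,t)\le t\rho^{-1-1/t}$, so $\rho_*\le S^{t_1/(t_1+1)}$. Our relative error is therefore $O(S^{-2/(t_1+1)})$. Compared with (1), the prefactor becomes an absolute constant, $n_1$ is replaced by $S\ge n_1$, and the exponent is strictly better for every $t_1>1$.

**Remark 4.3 (one population).** For $t$ bounded away from $1$, the minimax relative error is given by (3). For fixed $t>1$ and $n\ge2$,

$$\frac{\mathcal R}{(nt)^2}\asymp_t n^{-2/(t+1)}(\log n)^{-(3t+1)/(t+1)} .$$

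For $t=b\log n$ and $n\to\infty$, it has order $\min(1,b^3)e^{-2/b}$. The previous upper bound in this regime was $O(\min(1,b^2)e^{-2/b})$ (Eriksson, 2026, Corollary 25).

*Outline of the proof of the upper bound* (details are in Appendix B). We bound the bias and the variance in terms of the same total load.

**Lemma 4.4 (Bias).** *For $\rho\ge\rho_0$,*
$$|\mathbb E[\hat U_\rho-U]|\lesssim\rho\sum_{j\in A}n_jc(\rho,t_j).$$

**Lemma 4.5 (Variance).** *For $\rho\ge\rho_0$,*
$$\operatorname{Var}(\hat U_\rho-U)\lesssim S+\rho^2\sum_{j\in A}n_jc(\rho,t_j).$$

If $A=\emptyset$, both sums vanish. Otherwise $S\ge1$, and the total load at $\rho=\max(\rho_*,\rho_0)$ is at most $1$. The risk is then $O(S+\rho^2)=O(S+\rho_*^2)$.

## 5. A matching lower bound

The hard instances draw the rates of the elements from a Poisson process with intensity proportional to $(\nu\pm\mu)(\lambda)/\lambda$. The perturbation $\mu$ changes the number of future discoveries, and the background $\nu$ hides this change in period one.

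**Lemma 5.1 (Hard pair).** *Let $\rho\ge\rho_0$ and $t>1$. Put $\alpha=\ell/(\ell+1)$ and $\psi(x)=e^{-x}-e^{-(1+t)x}$. There are real functions $\mu,\nu$ on $(0,\infty)$ with $|\mu|\le\nu$ such that, writing $\mu_k=\int p_k\mu$ and $\nu_k=\int p_k\nu$:*

1. $\int\mu=0$, $\ \int\nu\lesssim1$ *and* $\int\lambda\,\nu(\lambda)\,d\lambda\lesssim\theta\ell$;
2. $\sum_{k\ge0}\mu_k^2/((k+1)\nu_k)\lesssim c(\rho,t)$;
3. $\int\psi(\alpha\lambda)\,\mu(\lambda)\,d\lambda/\lambda\gtrsim\rho\,c(\rho,t)$;
4. $\int|\psi'(\alpha\lambda)|\,\nu(\lambda)\,d\lambda\lesssim\sqrt{t/(\theta\ell)}$.

*Outline of the proof of the lower bound* (details are in Appendices C and D). We pool populations with similar extrapolation factors and give the pools disjoint supports. By part 2, each sample adds at most a constant times its load to the squared Hellinger distance between the two signs. By part 3, it adds at least a constant times $\rho$ times its load to the gap in $U$. At $\rho=\rho_*$ the loads sum to one, so a gap of order $\rho_*$ cannot be reliably detected. Parts 1 and 4 control the normalization of the rates into probability distributions.

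## 6. Discussion

Equation (2) describes the worst-case difficulty of multi-population extrapolation. Populations with $t_j\le1$ contribute only to the sampling noise $S$, and the others contribute additively through their loads. Linear estimators are optimal up to an absolute constant in every regime.

We have not optimized the constants or evaluated (6) on data. The Poisson model also matters when there are many very small samples. If every population supplies exactly one observation, distinct point masses cannot be told apart from disjoint diffuse distributions, however large $m$ is.

## References

- Efron, B. and Thisted, R. Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika*, 1976.
- Eriksson, E. The unseen species problem revisited. arXiv:2602.08769, 2026.
- Fisher, R. A., Corbet, A. S. and Williams, C. B. The relation between the number of species and the number of individuals in a random sample of an animal population. *J. Animal Ecology*, 1943.
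- Good, I. J. and Toulmin, G. H. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
- Han, Y., Martínez León, U. and Qian, J. Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396, 2026.
- Orlitsky, A., Suresh, A. T. and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.
- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019 (version of January 2021).
- Raghunathan, A., Valiant, G. and Zou, J. Estimating the unseen from multiple populations. *ICML*, 2017. arXiv:1707.03854.
- Shen, Y., Masoero, L., Schraiber, J. and Broderick, T. Double trouble: Predicting new variant counts across two heterogeneous populations. arXiv:2403.02154, 2024.
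- Stein, E. M. *Harmonic Analysis*. Princeton University Press, 1993.
- Valiant, G. and Valiant, P. Estimating the unseen: An $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.
- Valiant, G. and Valiant, P. Instance optimal learning of discrete distributions. *STOC*, 2016.
- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## Appendix A. Properties of the load

**Lemma A.1.** *(a) The function $\rho\,c(\rho,t)$ is nonincreasing in $\rho$. Moreover $c(\rho,t)\le t\rho^{-1-1/t}$ and $c(1,t)\ge1$.*

*There is an absolute constant $\rho_0$ such that the following hold for $\rho\ge\rho_0$.*

*(b) $L\ge100$, $\ L\asymp\log\rho$, $\ 1+L\theta\asymp\ell$, and $\delta^3+\delta/\sqrt L+1/L\asymp\gamma/\sqrt\ell$.*

*(c) Let $1<\tau\le t$ and $\Delta=\ell(\tau)-\ell(t)$. Then*

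$$1\le\frac{\ell(\tau)}{\ell(t)}\le1+\Delta,\qquad e^{-2\Delta}\le\frac{\beta(\tau)}{\beta(t)}\le e^{-\Delta/2}.$$

*(d) For $p\in\{0,\frac12\}$, $\ \int_1^t\tau^{-p}e^{-\Delta/8}\,d\tau\lesssim t^{1-p}/\ell(t)$.*

*Proof.* (a) Write

$$\rho\,c(\rho,t)=t\rho^{-1/t}\,(\delta^3\ell+\delta\sqrt\ell+1)^{-1/t}\,\ell^{-3/2+1/(2t)}.$$

This gives the first two claims. At $\rho=1$ we have $\ell=1$ and $1\le\gamma\le1+2\delta\le t$, which gives the third.

(b) We have $\ell^{-1/2}\le\gamma\le3\sqrt\ell$ and $\ell\le1+\log\rho$. Thus $|\log\gamma|=O(\log\log\rho)$, and the first three claims follow. For the last claim, if $t\le2$ then $L\asymp\ell$, and if $t>2$ then both sides have order $1$.

(c) The first inequality follows from $\ell\ge1$. For the second, put $u=1/t$, so that $\ell=1+u\log\rho$ and $|d\delta/du|\le2$. Since $|\partial_\ell\log\gamma|\le1/(2\ell)$ and $|\partial_\delta\log\gamma|\le4\sqrt\ell$,

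$$\Big|\frac d{du}(u\log\gamma)\Big|\le|\log\gamma|+\tfrac12+8\sqrt\ell\le\tfrac12\log\rho$$

for large $\rho$. The derivative of $-\log\beta=u\log(\rho\gamma)$ therefore lies between $\frac12\log\rho$ and $2\log\rho$. Integrate it from $1/t$ to $1/\tau$.

(d) We have $\Delta\ge(\ell(t)-1)(1-\tau/t)$. The integral is at most $t^{1-p}\int_0^1x^{-p}e^{-(\ell(t)-1)(1-x)/8}dx\lesssim t^{1-p}/\ell(t)$. ∎

## Appendix B. Proofs of Lemmas 4.4 and 4.5

We use van der Corput's estimates (Stein, 1993, Chapter VIII, §1.2).

**Fact 1.** Let $\chi$ be real and smooth on a compact interval $I$, and let $\Lambda>0$. If $\chi'$ is monotone and $|\chi'|\ge\Lambda$, then $|\int_Ie^{i\chi}|\lesssim\Lambda^{-1}$. If $|\chi''|\ge\Lambda$, then for every $B\in C^1(I)$,

$$\Big|\int_Ie^{i\chi}B\Big|\lesssim\Lambda^{-1/2}\Big(\sup_I|B|+\int_I|B'|\Big).$$

In the next two lemmas, the parameters are evaluated at $(\rho,\tau)$, and $K\sim\mathrm{Poi}(\lambda)$ with $\lambda\ge0$ arbitrary.

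**Lemma B.1.** $\ |\mathbb E\,g_\tau(K)-e^{-(1+\tau)\lambda}|\lesssim\beta/\sqrt\ell$.

*Proof.* On $\operatorname{Re}w=1$ we have $|1-2/w|=1$, so Fubini's theorem gives

$$\mathbb E\,g_\tau(K)=\frac1{2\pi i}\int_{\operatorname{Re}w=1}e^{L(w-\theta)}\kappa(w)e^{-2\lambda/w}dw .$$

In the strip $0\le\operatorname{Re}w\le1$, the only pole of $\kappa$ is at $\theta$, with residue $1$, and $\kappa(w)=O(|w|^{-5})$ at infinity. Also $|e^{-2\lambda/w}|\le1$ there for $w\ne0$. Move the contour to $\operatorname{Re}w=\epsilon$ and let $\epsilon\downarrow0$ by dominated convergence. Since $2/\theta=1+\tau$,

$$
\mathbb E\,g_\tau(K)-e^{-(1+\tau)\lambda}=\frac\beta{2\pi}\int_{\mathbb R}e^{i\chi(y)}\kappa(iy)\,dy,\qquad\chi(y)=Ly+\frac{2\lambda}y .
$$

Let $I$ be a subinterval of $[Y,2Y]$. If $2\lambda/Y^2\le L/2$, then $\chi'$ is monotone and at least $L/2$ on $I$. Hence $|\int_Ie^{i\chi}|\lesssim\min(Y,1/L)\le\sqrt{Y/L}$. Otherwise $\chi''\ge L/(8Y)$ on $I$, and Fact 1 again gives the bound $O(\sqrt{Y/L})$. Summing over dyadic intervals and using that $\chi$ is odd, we find that $P(y)=\int_0^ye^{i\chi}$ satisfies

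$$|P(y)|\lesssim\min\big(|y|,\sqrt{|y|/L}\big).$$

On the imaginary axis, the factor $4\delta(1-w)/(1+\delta-w)^2$ is bounded and has derivative $O(1/(1+|y|))$. Therefore $|\kappa'(iy)|\lesssim\theta/(\theta+|y|)^3$. Integration by parts gives

$$
\Big|\int e^{i\chi(y)}\kappa(iy)\,dy\Big|\lesssim\int_0^\infty\frac{\theta\min(y,\sqrt{y/L})}{(\theta+y)^3}\,dy\lesssim\min\big(1,(L\theta)^{-1/2}\big)\asymp\ell^{-1/2}. \qquad∎
$$

**Lemma B.2.** *With $L'=L+1/\delta$,*

$$\mathbb E\big[(K+1+\lambda)\,g_\tau(K)^2\big]\lesssim\theta^2e^{2L\delta}\min\big(\delta^{-3},\ L',\ \sqrt{L'}/\delta\big).$$

*Proof.* Put $B(y)=\kappa(1+iy)$. The formula for $\kappa$ gives

$$
|B(y)|\lesssim|y|\,\eta(y),\qquad|B'(y)|\lesssim\eta(y),\qquad\text{where }\ \eta(y)=\frac{\theta\delta}{(1+|y|)^3(\delta+|y|)^3}. \tag{7}
$$

Since $1-2/(1+iy)=-e^{-2i\arctan y}$, we have $|g_\tau(k)|=e^{L\delta}|J_k|/(2\pi)$, where

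$$J_k=\int_{\mathbb R}e^{i(Ly-2k\arctan y)}B(y)\,dy .$$

The expectation in the lemma equals $\sum_k(k+1)g_\tau(k)^2\,(p_k(\lambda)+p_{k+1}(\lambda))$. Stirling's formula gives $p_k(\lambda)\lesssim(k+1)^{-1/2}$. It therefore suffices to prove the three bounds

$$
\sup_k(k+1)|J_k|^2\lesssim\frac{\theta^2}{\delta^3},\qquad
\sup_k(k+1)|J_k|^2\lesssim\theta^2L',\qquad
\sum_k\sqrt{k+1}\,|J_k|^2\lesssim\frac{\theta^2\sqrt{L'}}\delta .
$$

By (7), $|J_k|\le\int|B|\lesssim\theta$ for every $k$. For $k\ge1$, the second derivative of the phase on $Y\le|y|\le2Y$ has modulus $\gtrsim kY/(1+Y)^4$. By Fact 1 and (7), this range contributes $O\big(\theta\delta k^{-1/2}\sqrt Y/(\delta+Y)^3\big)$ to $J_k$. The sum over dyadic $Y$ is $O(\theta k^{-1/2}\delta^{-3/2})$. This proves the first bound.

Next substitute $\varphi=2\arctan y$. Then $J_k=\int_{-\pi}^\pi e^{-ik\varphi}b\,d\varphi$, where $b=\frac12(1+y^2)e^{iLy}B(y)$ vanishes at $\varphi=\pm\pi$. By (7),

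$$|b|+\frac1{L'}\Big|\frac{db}{dy}\Big|\lesssim\frac{\theta\delta}{(1+|y|)(\delta+|y|)^2}.$$

Thus $\int|db/d\varphi|\,d\varphi\lesssim\theta L'$, and integration by parts gives $k|J_k|\lesssim\theta L'$. Together with $|J_k|\lesssim\theta$, this proves the second bound.

The same display gives $\int|b|^2d\varphi\lesssim\theta^2/\delta$ and $\int|db/d\varphi|^2d\varphi\lesssim\theta^2L'^2/\delta$. By Bessel's inequality, $\sum_k(1+k^2/L'^2)|J_k|^2\lesssim\theta^2/\delta$. The third bound follows because $\sqrt{k+1}\lesssim\sqrt{L'}\,(1+k^2/L'^2)$. ∎

Now write $h=h_0+h_1$ for the two terms of (6), with $h_0(0)=h_1(0)=0$, and put $H_j=\int_1^{t_j}G_\tau\,d\tau$. Fix an element with rates $\lambda_j$ and count vector $\mathbf N$. We use the Poisson identity

$$\mathbb E[N_jf(\mathbf N-\mathbf e_j)]=\lambda_j\,\mathbb Ef(\mathbf N). \tag{8}$$

*Proof of Lemma 4.4.* The Poisson generating function gives $\mathbb Eh_0(\mathbf N)=E(0)-E(1)$. By (8), $\mathbb Eh_1(\mathbf N)=\sum_{j\in A}\lambda_j\mathbb EH_j(\mathbf N)$. Also $\mathbb EG_\tau(\mathbf N)=\mathbb Eg_\tau(K)$, where $K$ is the retained count after thinning. By (4) and Lemma B.1, the bias of this element is at most a constant times

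$$\sum_{j\in A}\lambda_j\int_1^{t_j}\frac{\beta(\tau)}{\sqrt{\ell(\tau)}}\,d\tau .$$

By Lemma A.1(c,d), the $j$-th integral is $\lesssim t_j\beta(t_j)\ell(t_j)^{-3/2}=\rho\,c(\rho,t_j)$. Sum over the elements, using $\sum_x\lambda_{x,j}=n_j$. ∎

*Proof of Lemma 4.5.* The elements are independent, and an element counted in $U$ has $h(\mathbf N)=0$. Hence

$$\operatorname{Var}(\hat U_\rho-U)\le\mathbb EU+\sum_x\mathbb Eh(\mathbf N_x)^2,\qquad\mathbb EU\le S .$$

Since $h_0(\mathbf k)^2\le\sum_jt_jk_j$, the terms $\mathbb Eh_0(\mathbf N_x)^2$ sum to at most $S$.

Let $|\mathbf N|=\sum_jN_j$ and $v(\tau)=\mathbb E[(|\mathbf N|+1)G_\tau(\mathbf N)^2]$. The Cauchy–Schwarz inequality, (8) and Minkowski's inequality give

$$
\mathbb Eh_1(\mathbf N)^2\le\sum_{j\in A}\lambda_j\,\mathbb E\big[(|\mathbf N|+1)H_j(\mathbf N)^2\big]\le\sum_{j\in A}\lambda_j\Big(\int_1^{t_j}\sqrt{v(\tau)}\,d\tau\Big)^2 .
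$$

Thinning splits $|\mathbf N|$ into independent Poisson variables $K$ and $K'$. The mean of $K$ is $\lambda=\sum_jq_j\lambda_j$. The mean of $K'$ is at most $\tau\lambda$, because $q_j\ge1/(1+\tau)$. As $G_\tau(\mathbf N)=\mathbb E[g_\tau(K)\mid\mathbf N]$, Jensen's inequality yields

$$v(\tau)\le\tau\,\mathbb E\big[(K+1+\lambda)g_\tau(K)^2\big].$$

If $\delta\ge1/L$, then Lemma B.2, Lemma A.1(b) and (5) give $v(\tau)\lesssim\rho\,\beta(\tau)\sqrt{\ell(\tau)}/\tau$. If $\delta<1/L$, then $\tau<2$, and Lemma B.2 gives $v(\tau)\lesssim1/(\tau-1)$. By Lemma A.1(c,d),

$$
\Big(\int_1^t\sqrt{v(\tau)}\,d\tau\Big)^2\lesssim1+\rho\,\beta(t)\sqrt{\ell(t)}\cdot\frac t{\ell(t)^2}=1+\rho^2c(\rho,t).
$$

Sum over the elements and use $\sum_{j\in A}n_j\le S$. ∎

## Appendix C. Proof of Lemma 5.1

**Construction.** Put $a=\theta\ell$, $\ \sigma=\delta+L^{-1/2}$ and $W=L\sigma^2+\sqrt L$. Note that $\sigma\le2$ and $1/\sigma\le\sqrt L\le W\lesssim L$. Define

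$$
R(w)=\frac{\theta^4w}{(w+\theta)^5},\qquad
V(w)=\Big(\int_0^1e^{u(w-1)/\sigma}du\Big)^5,\qquad
T(w)=e^{-Lw}V(w).
$$

Let $\xi$ be the sum of five independent uniform variables on $[0,1/\sigma]$. Since $L\ge100$, we have $0\le\xi\le5/\sigma\le L/2$, and

$$T(w)=\mathbb E\,e^{-Lw+\xi(w-1)}. \tag{9}$$

For $\operatorname{Re}w\ge0$ and $j=0,1,2$, it follows that $|T^{(j)}(w)|\le L^j$. We also have $|R^{(j)}(w)|\lesssim\theta^4|w+\theta|^{-4-j}$ there.

Let $F(s)=(RT)(2/s)$. This function is analytic for $\operatorname{Re}s>0$, is positive for $s>0$, and satisfies

$$|F(s)|\le\frac{2|\theta s|^4}{|2+\theta s|^5}\le\frac2{|2+\theta s|}.$$

Its $L^2$ norms on vertical lines are thus bounded. By the Paley–Wiener theorem, $F(s)=\int_0^\infty e^{-s\lambda}f(\lambda)\,d\lambda$ for a real $f\in L^2$. We take

$$
\mu=\frac f{\sqrt\ell},\qquad\nu=|\mu|+\nu^\circ,\qquad
\nu^\circ(\lambda)=\frac{\theta^2}{W\omega(\lambda)},\qquad
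\omega(\lambda)=\Big(1+\frac{|\lambda-L/2|}W\Big)^4 .
$$

With $w=2/s$ we have $d/ds=-(w^2/2)\,d/dw$. For fixed parameters, this gives $F^{(j)}(s)=O(|s|^{4-2j})$ as $s\to0$ in the closed half-plane. Along the imaginary axis and the circle $|1-s|=1$, the function $F$ is therefore $C^1$ with bounded second derivative, including across $s=0$. This justifies the uses of Plancherel's and Parseval's identities below.

**Part 1.** Let $w=iy$ and $x=|y|/\theta$. Since $L+1/\theta\asymp\ell/\theta$, we have $|(RT)^{(j)}(w)|\lesssim(\ell/\theta)^j(1+x)^{-4}$. Also $|R(w)|\lesssim x/(1+x)$. The chain rule now gives

$$|F^{(j)}(s)|\lesssim a^j\frac x{1+x},\qquad j=0,1,2 .$$

On this axis $|ds|=2\,dx/(\theta x^2)$. Plancherel's identity gives $\int\lambda^{2j}f^2\lesssim a^{2j}/\theta$, and hence

$$\int(1+\lambda/a)^4\mu(\lambda)^2\,d\lambda\lesssim1/a. \tag{10}$$

Cauchy–Schwarz, used as in the Carlson–Beurling inequality, yields $\int(1+\lambda/a)|\mu|\lesssim1$. In particular, $\int\mu=F(0+)/\sqrt\ell=0$. Finally, $\int\nu^\circ\lesssim1$ and $\int\lambda\nu^\circ\lesssim\theta^2L\lesssim a$.

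**Part 2.** Let $f_k=\int p_kf$, so that $\sum_kf_kz^k=F(1-z)$ for $|z|\le1$. Parametrize the unit circle by $z=1-2/w$ with $w=1+iy$. Arc length is then $2\,dy/(1+y^2)$, and $F(1-z)=e^{-Lw}Q(y)$, where $Q(y)=(RV)(1+iy)$. Direct differentiation gives

$$
\Big(z\frac d{dz}-\frac L2\Big)\big(e^{-Lw}Q\big)=e^{-Lw}\mathcal DQ,\qquad
\mathcal D=\frac{Ly^2}2+\frac i2(1+y^2)\frac d{dy}.
$$

The function $x\mapsto\int_0^1e^{iux}du$ and its first two derivatives are $O(1/(1+|x|))$. Hence

$$|Q^{(j)}(y)|\lesssim\theta^4\sigma^{-j}(1+|y|)^{-4}(1+|y|/\sigma)^{-5},\qquad j=0,1,2 .$$

It follows that

$$
\begin{aligned}
|\mathcal D^2Q|&\lesssim L^2y^4|Q|+L(1+y^2)\big(|y||Q|+y^2|Q'|\big)+(1+y^2)^2\big(|Q'|+|Q''|\big)\\
&\lesssim\frac{\theta^4(L^2\sigma^4+L\sigma+\sigma^{-2})}{1+|y|/\sigma}\lesssim\frac{\theta^4W^2}{1+|y|/\sigma}.
\end{aligned}
$$

Apply Parseval's identity to $e^{-Lw}Q$ and to $e^{-Lw}\mathcal D^2Q$. Their coefficients are $f_k$ and $(k-L/2)^2f_k$, so

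$$\sum_k\omega(k)f_k^2\lesssim\theta^8\sigma e^{-2L}. \tag{11}$$

As a function of $\lambda$, $p_k$ is a probability density with mean and variance $k+1$. It puts mass at least $3/4$ on $|\lambda-k-1|\le2\sqrt{k+1}$. On that set $\omega(\lambda)\lesssim\omega(k)$, because $\sqrt{k+1}\lesssim W+|k-L/2|$. Thus $\nu_k\gtrsim\theta^2/(W\omega(k))$, and (11) gives

$$
\sum_{k\ge L/8}\frac{f_k^2}{(k+1)\nu_k}\lesssim e^{-2L}\frac{\sigma W}L\lesssim e^{-2L}\Big(\delta^3+\frac\delta{\sqrt L}+\frac1L\Big).
$$

For $k<L/8$, we use Cauchy's estimate on $|z|=1/3$. There $\operatorname{Re}w\ge3/2$, so $|R|\le\theta^4$, and (9) gives $|T|\le e^{-5L/4}$. Hence

$$|f_k|\le\theta^43^{L/8}e^{-5L/4}\le\theta^4e^{-L-L/10}.$$

For these $k$ we have $1/\nu_k\lesssim L^4/\theta^2$. Their total contribution is $\lesssim L^5e^{-2L-L/5}\lesssim e^{-2L}/L$. By Lemma A.1(b) and (5),

$$\sum_k\frac{\mu_k^2}{(k+1)\nu_k}\lesssim\frac{e^{-2L}\gamma}{\ell^{3/2}}=\frac\beta{\rho\,\ell^{3/2}}\le c(\rho,t).$$

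**Part 3.** Since $\psi(\alpha\lambda)/\lambda=\int_\alpha^{\alpha(1+t)}e^{-s\lambda}ds$, the integral in question equals

$$\frac1{\sqrt\ell}\int_{\theta/\alpha}^{2/\alpha}R(w)T(w)\,\frac{2\,dw}{w^2}.$$

The integrand is positive, so we may restrict to $\theta+\theta/\ell\le w\le\theta+2\theta/\ell$. On this interval $R(w)\gtrsim1$. By (9) and $L\theta\lesssim\ell$, we also have $T(w)\ge e^{-Lw-5\delta/\sigma}\gtrsim\beta$. The integral is therefore $\gtrsim\beta/(\theta\ell^{3/2})\asymp\rho\,c(\rho,t)$.

**Part 4.** Since $\alpha\ge1/2$, we have $|\psi'(\alpha\lambda)|\le e^{-\lambda/2}+(1+t)e^{-(1+t)\lambda/2}$. The right side has $L^2$ norm $O(\sqrt t)$. By (10), $|\mu|$ contributes $O(\sqrt{t/a})$.

For the background, $\nu^\circ(\lambda)\le1/(W+|\lambda-L/2|)$, so $\nu^\circ(\lambda)e^{-\lambda/4}\lesssim1/L$. Also $\int|\psi'(\alpha\lambda)|e^{\lambda/4}d\lambda\lesssim1$. Thus $\nu^\circ$ contributes $O(1/L)$, which is $O(\sqrt{t/a})$ because $a\lesssim L$. ∎

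## Appendix D. Proof of the lower bound in Theorem 4.1

**Step 1: two elementary bounds.** Let every $D_j$ be uniform on the same $J$ elements. If $Z$ of them are seen in period one, the conditional law of $U$ is $\mathrm{Bin}(J-Z,1-e^{-S/J})$. Its expected variance tends to $S$ as $J\to\infty$. Hence $\mathcal R\ge S$.

We also have $\mathcal R\gtrsim t_j^2$ for each $j$. For $t_j\le4$ this follows from $\mathcal R\ge S$. For $t_j>4$, compare two instances. In the first, every population is a point mass at the same element. In the second, mass $1/n_j$ of population $j$ is spread evenly over $J$ other elements. The Hellinger affinity of the two period-one laws is

$$\exp\Big(-\tfrac12\big[1+(\sqrt{n_j}-\sqrt{n_j-1})^2\big]\Big)\ge e^{-1}.$$

For large $J$, the two values of $\mathbb EU$ differ by at least $t_j/2$. Le Cam's two-point method shows that every estimator has $\mathbb E(\hat U-\mathbb EU)^2\gtrsim t_j^2$ on one of the instances. Since $\operatorname{Var}U\le S\le\mathcal R$, the claim follows.

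It remains to show $\mathcal R\gtrsim\rho^2$ for $\rho=\rho_*$ and $A\ne\emptyset$. Let $\varepsilon$ be a small absolute constant, to be chosen last. By the two bounds above, we may assume

$$S\le\varepsilon^2\rho^2,\qquad\max_jt_j\le\varepsilon\rho .$$

In particular, $\rho\ge1/\varepsilon\ge\rho_0$. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the other parameters. The implied constants do not depend on $\varepsilon$.

**Step 2: pooling.** The function $x(t)=t\rho^{-1-1/t}$ is increasing, and $\rho^{-2}\le x(t_j)\le\varepsilon$ for $j\in A$. Put $j\in A$ in pool $r\in\mathbb Z$ if $e^{-r-1}<x(t_j)\le e^{-r}$. Nonempty pools satisfy $\log(1/\varepsilon)-1\le r\le2\log\rho$. Define

$$n_{(r)}=\sum_{j\in\text{pool }r}n_j,\qquad t_{(r)}=\frac1{n_{(r)}}\sum_{j\in\text{pool }r}n_jt_j .$$

We have $\log x(t)=\log(t/\rho)+(1-\ell(t))$, and both summands increase with $t$. Over the range of a pool, $\log t$ and $\ell$ therefore each vary by at most $1$, and $\ell\le r+2$. Lemma A.1(c) gives $c(\rho,t_j)\asymp c(\rho,t_{(r)})$ for every $j$ in pool $r$.

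Discard the pools with $n_{(r)}<e^{r/2}$. Since $c(\rho,t)\le x(t)$, their total load is at most $\sum_re^{-r/2}=o(1)$. By (2), the remaining pools satisfy

$$
\sum_rn_{(r)}c(\rho,t_{(r)})\asymp1,\qquad
\sum_r\frac{\ell(t_{(r)})^3}{n_{(r)}}\le\sum_r(r+2)^3e^{-r/2}=o(1). \tag{12}
$$

All populations in a remaining pool receive the same distribution, and different pools receive disjoint supports. All other populations are point masses at one further element. A pool is then equivalent to a single population with parameters $(n_{(r)},t_{(r)})$, because the assignment of its draws to populations is independent of their values. We drop the index $r$ when discussing one pool.

**Step 3: two priors.** Let $c_0$ be a small absolute constant, with $c_0\int\nu\le1/2$ in Lemma 5.1. Choose a sign $\pm$, common to all pools. Construct the pools independently, as follows.

Put $\bar n=n/\alpha=n(1+1/\ell)$. Let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $c_0\bar n(\nu\pm\mu)(\lambda)\,d\lambda/\lambda$. Each point $\lambda\in\Pi$ is an element of weight $\lambda$. Add one extra element of weight $\bar n(1-c_0\int\nu)$. By part 1 of Lemma 5.1, the total weight $M$ satisfies

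$$M\ge\bar n/2,\qquad\mathbb EM=\bar n,\qquad\operatorname{Var}M\lesssim n\theta\ell. \tag{13}$$

Divide the weights by $M$ to obtain a probability distribution.

Give the elements independent uniform labels from a set of $J$ labels reserved for the pool, and merge elements with equal labels. Almost surely, only finitely many elements are sampled in the two periods. The probability that merging changes $U$ therefore tends to zero as $J\to\infty$. We take $J$ so large that this probability, over all pools, is at most $\varepsilon$.

**Step 4: the signs are hard to distinguish.** Consider an infinite i.i.d. sequence from the distribution of the pool. The period-one data are its first $N\sim\mathrm{Poi}(n)$ terms. Call its first $N^*\sim\mathrm{Poi}(M)$ terms the *enlarged sample*, where $N$ is independent of everything else. By (13) and Chebyshev's inequality,

$$\mathbb P(N^*<N)\le\frac{\operatorname{Var}(N^*-N)}{(n/\ell)^2}\lesssim\frac{\ell^3}n .$$

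By (12), the data of all pools can be simulated from the enlarged samples, except with probability $o(1)$.

Given $\Pi$, the counts of the unmerged elements in the enlarged sample are independent Poisson variables whose means are the weights. By the marking theorem for Poisson processes, the numbers of points of $\Pi$ seen exactly $k+1$ times, for $k\ge0$, are independent Poisson variables with means

$$c_0\bar n\,\frac{\nu_k\pm\mu_k}{k+1}.$$

The count of the extra element is independent of these and has the same law under both signs. Given all these numbers, the enlarged sample is generated by choosing uniform labels and a uniform order, whatever the sign.

The squared Hellinger distance between $\mathrm{Poi}(u)$ and $\mathrm{Poi}(v)$ is at most $(u-v)^2/(u+v)$, and it is subadditive over products. By part 2 of Lemma 5.1 and (12), the squared Hellinger distance between the two laws of all the enlarged samples is $O(c_0)$. Fix $c_0$ so that their total variation distance is at most $1/4$. The two laws of the period-one data are then within $1/4+o(1)$ in total variation.

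**Step 5: the signs give different values of $U$.** For one pool, define

$$Z(b)=\sum_{\lambda\in\Pi}\psi(\alpha\lambda/b),\qquad b_*=M/\bar n\ge\tfrac12 .$$

An element of weight $\lambda$ has period-one rate $n\lambda/M=\alpha\lambda/b_*$. Given the processes of all pools, the value of $U$ before merging has variance at most $S$. Its conditional mean is $\sum_rZ(b_*)+O(\log\rho)$, where the error term accounts for the elements outside the processes.

For $b\in[\frac12,2]$, the function $\psi(\alpha\lambda/b)$ and its first two derivatives in $b$ are $O(\min(1,t\lambda))$. Hence $|Z''(b)|\lesssim tM$ on this interval. The variance formula for Poisson sums also gives

$$\operatorname{Var}Z(1)+\operatorname{Var}Z'(1)\lesssim n\int\min(1,t\lambda)^2\,\nu(\lambda)\frac{d\lambda}\lambda\lesssim nt .$$

Part 4 of Lemma 5.1 gives $|\mathbb EZ'(1)|\lesssim n\sqrt{t/(\theta\ell)}$, and (13) gives $\mathbb E(b_*-1)^2\lesssim\theta\ell/n$. Write

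$$Z(b_*)-\mathbb EZ(1)=Y+\tilde Y,\qquad Y=Z(1)-\mathbb EZ(1)+(b_*-1)\,\mathbb EZ'(1).$$

Then $\mathbb EY=0$ and $\mathbb EY^2\lesssim nt$. On the event $b_*\le2$, Taylor's theorem gives

$$\tilde Y=(Z'(1)-\mathbb EZ'(1))(b_*-1)+O\big(tn(b_*-1)^2\big).$$

Therefore

$$\mathbb E\big[|\tilde Y|\,\mathbf 1_{b_*\le2}\big]\lesssim\sqrt{t\theta\ell}+t\theta\ell\lesssim\ell,\qquad\mathbb P(b_*>2)\lesssim\ell/n .$$

We now sum over the pools. By independence, $\sum_rY$ has variance $O(S)=O(\varepsilon^2\rho^2)$. By (12), every pool has $b_*\le2$ except with probability $o(1)$. The bounds on $\tilde Y$ sum to $O(\log^2\rho)=o(1)\rho$. Put $u_\pm=\sum_r\mathbb E_\pm Z(1)$. Chebyshev's and Markov's inequalities show that, for every fixed $c_1>0$,

$$\mathbb P_\pm\big(|U-u_\pm|>c_1\rho/4\big)=o(1). \tag{14}$$

On the other hand, part 3 of Lemma 5.1 and (12) give

$$u_+-u_-=\sum_r2c_0\bar n\int\psi(\alpha\lambda)\,\mu(\lambda)\frac{d\lambda}\lambda\ge c_1\rho$$

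for an absolute constant $c_1>0$ that does not depend on $\varepsilon$.

**Step 6: conclusion.** Choose $\varepsilon$ so that the total variation distance in Step 4 is at most $1/2$ and the probabilities in (14) are at most $1/8$. Let $\hat U$ be any estimator, and test the sign by comparing $\hat U$ with $(u_++u_-)/2$. Under at least one sign, this test errs with probability at least $1/4$, and an error implies $|\hat U-u_\pm|\ge c_1\rho/2$. Under that sign, (14) shows that $|\hat U-U|\ge c_1\rho/4$ with probability at least $1/8$. Hence $\mathcal R\ge c_1^2\rho_*^2/128$. Together with Step 1, this proves $\mathcal R\gtrsim S+\rho_*^2$ and completes the proof of Theorem 4.1. ∎
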